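# The Exact Accuracy Threshold of Q-Learning with Random Approximation Errors

Claude

*Autonomous unpublished manuscript*

How accurate must a function approximator be if Q-Learning is to find optimal paths of length $L$? Thrun and Schwartz modeled its errors as independent and uniform on $[-\varepsilon,\varepsilon]$, and predicted failure once $\varepsilon$ exceeds a bound of order $1/L$. We prove that the worst-case threshold in this model has order $1/L^2$, and we determine its constant for any number of actions and for domains from nearly linear to superexponential size. For domains of subexponential size the threshold is asymptotically $0.6476\ldots/(bL^2)$, where $b$ is the speed of a branching random walk. Above it, there is a domain in which learning fails with probability tending to one, for every discount factor and every preassigned order of updates. Below it, a single discount factor succeeds in all domains. We also bound the failure probability of an individual domain from both sides, and show that under backward replay the threshold of corridors and grids has exponent $3/2$.

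## 1 Introduction

Q-Learning computes each value estimate from other estimates. When these are stored by a function approximator, every update adds an error and passes earlier errors on. In tasks with a distant goal, good and bad actions differ only slightly in value, so small errors can change the policy.

Thrun and Schwartz [18] showed that maximizing over $n$ equally good actions turns independent uniform errors into an expected overestimation of $\gamma c$, where $\gamma$ is the discount factor and $c=\varepsilon\frac{n-1}{n+1}$. They compared this with the difference between neighboring values on a path of length $L$. Their conclusion was that, in a worst-case domain, failure is to be expected if

$$\gamma^{L-1}-\gamma^L<\gamma c ,\tag{1}$$

and hence for every $\gamma$ if $\varepsilon>\frac{n+1}{n-1}\frac{(L-2)^{L-2}}{(L-1)^{L-1}}\sim\frac{n+1}{n-1}\frac1{eL}$. This is their Theorem 2. It accounts for a single update, and gives neither a probability of failure nor a condition for success.

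Later work refined the one-step analysis and proposed remedies [9, 19]. Anschel et al. [1] stressed that overestimation harms the policy because it is uneven across states. They also computed the accumulated variance along a chain; see [20] for a related calculation. Ren et al. [15] studied fixed points of the averaged noisy update. The effect of overestimation on tabular convergence rates is analyzed in [10, 11]. On the side of success, the classical bound $\varepsilon/(1-\gamma)$ on the limiting value error [2] guarantees an optimal policy when $\varepsilon$ is below about $2/(eL)^2$. The standard examples showing such bounds to be tight choose the errors adversarially [16]. To our knowledge, the threshold for random errors had not been located between the orders $L^{-2}$ and $L^{-1}$.

In this paper we locate it, including its constant. Section 2 describes how errors accumulate, using tools from branching random walks. Section 3 gives matching conditions for failure and success. Section 4 turns from the worst case to individual domains. All proofs are in the Appendix.

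## 2 The Accumulation of Overestimation

We use the class of tasks of [18]. A *domain* has finitely many states and a terminal goal. Each non-goal state has between $1$ and $n$ actions, where $n\ge2$. Action $a$ at state $s$ leads deterministically to a state $s'$. The reward is $1$ on entering the goal and $0$ otherwise. Let $d(s)$ be the distance from $s$ to the goal. The *depth* of the domain is $\max_s d(s)$, assumed finite, and its *size* is the number of state-action pairs. An action is *optimal* if $d(s')=d(s)-1$.

Let $0<\gamma<1$. We absorb the reward by giving the goal the fixed value $1/\gamma$. The correct values are then $V^*(s)=\gamma^{d(s)-1}$ and $Q^*(s,a)=\gamma^{d(s')}$. Starting from any fixed $Q_0$ with values in $[0,1]$, the learner updates a set of pairs at each time $t$:

$$Q_t(s,a)=\gamma V_{t-1}(s')+\varepsilon Y_t(s,a),\qquad V_t(s)=\max_a Q_t(s,a).\tag{2}$$

The other pairs keep their values. The errors $Y_t(s,a)$ are independent and uniform on $[-1,1]$. As in [15], each update draws a new error.

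The *schedule*, which says which pairs are updated when, is arbitrary but fixed in advance. Random schedules independent of the errors are covered by conditioning. We divide time into consecutive *rounds*, each ending as soon as every pair has been updated during it. One schedule is of special interest. A *backward sweep*, modeled on backward replay [12], updates all pairs at distance $1$, then all pairs at distance $2$, and so on.

Learning *fails at time $t$* if, at some state, an action that is not optimal maximizes $Q_t$.

Define

$$\Lambda(\theta)=\log E e^{\theta Y}=\log\frac{\sinh\theta}{\theta},\qquad b=\min_{\theta>0}\frac{\Lambda(\theta)+\log n}{\theta}.$$

Let $\theta_*$ be the minimizer, so that $b=\Lambda'(\theta_*)<1$, and put

$$\Psi(\theta)=\begin{cases}b\,\theta,&0\le\theta\le\theta_*,\\ \Lambda(\theta)+\log n,&\theta\ge\theta_*.\end{cases}$$

Then $\Psi$ is convex, $b\le\Psi'\le1$, and $0\le\Lambda'\le1$ on $[0,\infty)$. Jensen's inequality on the event $Y>1-2/n$ gives $b\ge1-1/n\ge1/2$. In particular $b$ exceeds the one-step constant $\frac{n-1}{n+1}$, because repeated maximization selects whole paths.

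The first lemma bounds the accumulated error in every domain.

**Lemma 1.** *Suppose $\varepsilon\gamma\le1-\gamma$, and let $k$ rounds be complete at time $t$. For every pair $(s,a)$, every $1\le l\le d(s')+1$ and every $\lambda>0$,*

$$\log E\exp\Big(\lambda\,\frac{Q_t(s,a)-\gamma^{l-1}-\gamma^k}{\varepsilon}\Big)\le\sum_{i<l}\Psi(\lambda\gamma^i).$$

The second shows that trees nearly attain the rate $\Psi$. Put independent uniform errors on the edges of an $n$-ary tree of depth $h$, and let $M_h$ be the largest sum along a path from the root to a leaf. The Hammersley–Kingman–Biggins theorem [3, 6, 7] states that $M_h/h\to b$ almost surely. The upper large deviations of $M_h$ are also known [5]. We need the following uniform version of these facts.

**Lemma 2.** *For every $\eta>0$ there is an $h$ such that $\log Ee^{\theta M_h}\ge h\,(\Psi(\theta)-\eta\theta)$ for all $\theta\ge0$.*

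## 3 Sharp Bounds for the Failure of Q-Learning

Write

$$\Delta=\gamma^{L-1}-\gamma^L,\qquad H=\sum_{i=0}^{L}\gamma^i .$$

In a domain of depth at most $L$, every suboptimal action loses at least $\Delta$.

Consider a *fork*: a start state with two routes to the goal. The short route has $L$ steps and no further choices. The long route has $L+1$ steps and many equally good choices. This is a deep version of the maximization-bias example in [17].

If each state after the start on the long route has $n$ parallel actions, that route collects an overestimation at every step. The expected values of the two routes are then in the wrong order as soon as

$$\gamma^{L-1}-\gamma^L<\gamma c\,(1+\gamma+\dots+\gamma^{L-1}).$$

This already improves (1). For $L=60$ and $n=5$ it holds for every $\gamma$ once $\varepsilon>.00028$, whereas the bound in [18] is $.00943$.

Two further effects determine the exact threshold. Trees are overestimated more than parallel actions are, and a large domain offers many opportunities for a rare fluctuation. Both are captured by

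$$F(\lambda)=\sum_{i=0}^{L}(\Psi+\Lambda)(\lambda\gamma^i),\qquad G(z)=\inf_{\lambda>0}\frac{z+F(\lambda)}{\lambda}.$$

Here $z\ge0$ will be roughly the logarithm of the size of the domain. For all $z,w\ge0$,

$$bH=G(0)\le G(z)\le2H,\qquad 0\le G(z+w)-G(z)\le\frac{w}{\theta_*}+\sqrt{wH}.\tag{3}$$

**Theorem 1 (failure).** *For $\eta,\delta\in(0,1)$ there is a constant $C=C(n,\eta,\delta)$ with the following property. For all $L\ge2$ and $z>0$ there is a domain of depth $L$ and size at most $CLe^z$ in which, for every schedule and at each time after $L+1$ rounds, learning fails with probability at least $1-\delta$ whenever*

$$\text{(i) }\ H\ge C\ \text{ and }\ \varepsilon\ge(1+\eta)\frac{\Delta}{G(z)},\qquad\text{or}\qquad\text{(ii) }\ \varepsilon\ge3\Delta .$$

**Theorem 2 (success).** *Take any domain of depth at most $L$ and size at most $N$, any schedule, and any time at which $k$ rounds are complete. Let $\delta\in(0,1)$ and suppose that*

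$$\varepsilon<\frac{\Delta-\gamma^k}{G(z)} .$$

*(a) If $z=\log(N/\delta)$, learning fails with probability at most $\delta$.*

*(b) If $z=2\log(N/\delta)$, the same holds for dependent errors, provided that $E[e^{\theta Y_t(s,a)}\mid\text{errors before time }t]\le e^{\Lambda(\theta)}$ for all $t,s,a$ and all real $\theta$.*

*(c) If $z=\log(n/\delta)$, then after $k$ backward sweeps the greedy path from any given state is optimal with probability at least $1-\delta$, whatever the size of the domain.*

For $N>CL$, take $z=\log(N/CL)$ in Theorem 1. By (3), its bound matches that of Theorem 2(a) up to a factor $1+\eta+o(1)$ whenever $H/\log L\to\infty$. For these discount factors, therefore, *the worst-case threshold is asymptotically $\Delta/G(\log N)$*.

It remains to choose $\gamma$. For $x>0$ and $0\le\kappa<\infty$ let

$$g_\kappa(x)=\inf_{\lambda>0}\frac1\lambda\Big(\kappa+\int_0^1(\Psi+\Lambda)(\lambda e^{-xu})\,du\Big),\qquad g_\infty(x)=\frac{2(1-e^{-x})}{x},$$

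and for $0\le\kappa\le\infty$ let

$$A_n(\kappa)=\max_{x>0}\frac{xe^{-x}}{g_\kappa(x)} .\tag{4}$$

**Theorem 3 (the threshold).** *Fix $n\ge2$ and $\eta\in(0,1)$. Let $L\to\infty$, $N_L/L\to\infty$ and $(\log N_L)/L\to\kappa\in[0,\infty]$. Consider domains of depth at most $L$ and size at most $N_L$.*

*(a) If $\varepsilon\le(1-\eta)A_n(\kappa)/L^2$ and $\gamma=e^{-x/L}$, where $x$ attains the maximum in (4), then the failure probability tends to $0$, uniformly over domains, schedules and times after $L^2$ rounds.*

*(b) If $\varepsilon\ge(1+\eta)A_n(\kappa)/L^2$, there are domains in which the failure probability tends to $1$, uniformly over all $\gamma\in(0,1)$, schedules and times after $L+1$ rounds.*

Since $g_0(x)=b(1-e^{-x})/x$, the constant for subexponential domains is

$$A_n(0)=\frac1b\max_{x>0}\frac{x^2}{e^x-1}=\frac{0.6476\ldots}{b},$$

and the best discount factor is $\gamma\approx1-1.594/L$. Table 1 lists some values. At the other extreme $A_n(\infty)=0.3238\ldots$, which corresponds to errors of $+\varepsilon$ all along one route and $-\varepsilon$ all along the other.

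Table 1: The one-step overestimation constant, the speed $b$, and the threshold constant.

| | $n=2$ | $n=3$ | $n=5$ | $n=10$ | $n\to\infty$ |
|---|---|---|---|---|---|
| $\frac{n-1}{n+1}$ | .333 | .500 | .667 | .818 | 1 |
| $b$ | .630 | .755 | .853 | .926 | 1 |
| $A_n(0)$ | 1.027 | .858 | .759 | .699 | .648 |

## 4 Results for Individual Domains

A particular domain may tolerate much larger errors than a fork does. In this section we use backward sweeps, and write $p_k$ for the failure probability after sweep $k$. We assume that some action is suboptimal.

Give each pair a single error $Y(s,a)$, and define

$$W(\text{goal})=0,\qquad W(s)=\max_{a\text{ optimal}}\big(Y(s,a)+\gamma W(s')\big).$$

Thus $W(s)$ is the largest discounted sum of errors along a shortest path from $s$. Let $W'$ be an independent copy of $W$, built from new errors, and put

$$R=\max_{(s,a)\text{ suboptimal}}\frac{Y(s,a)+\gamma W'(s')-W(s)}{V^*(s)-Q^*(s,a)} .\tag{5}$$

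This random variable involves neither $\varepsilon$ nor the learning history. Let $J=\max_{(s,a)}\big(d(s')-d(s)+1\big)$ be the largest delay that one action can cause. In domains with reversible moves, $J\le2$.

**Theorem 4.** *In every domain, $p_k\ge P(R\ge1/\varepsilon)$ for all $k\ge2$, and for every $\rho<1/\varepsilon$,*

$$\limsup_{k\to\infty}p_k\le J\,\frac{E(R-\rho)^+}{1/\varepsilon-\rho}.$$

Let $\bar R$ be the number obtained from (5) by replacing each numerator with its mean $\gamma EW(s')-EW(s)$.

**Corollary.** *For depth at most $L$, size at most $N$ and $\gamma=1-1/L$,*

$$E|R-\bar R|\le7L^{3/2}\sqrt{\log2N}.$$

*Consequently, along any sequence of domains with bounded $J$ and $\bar R/(L^{3/2}\sqrt{\log 2N})\to\infty$, the long-run failure probability tends to $0$ if $\varepsilon\le(1-\eta)/\bar R$, and to $1$ if $\varepsilon\ge(1+\eta)/\bar R$.*

Navigation domains were singled out in [18] because many of their actions are equally good. We treat two of them. The *corridor* has states $1,\dots,L$, each with $m$ actions that advance one step and one action that stays in place. The *grid* is $\{0,\dots,\ell\}^\nu$ with the goal at the origin and all unit moves within the box, so that $L=\nu\ell$.

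**Theorem 5.** *Fix $\delta\in(0,1)$. There are constants $c_1,c_2>0$, depending only on $\delta$ in (a) and on $\delta,\nu$ in (b), such that the following holds for each fixed $m$ or $\nu$ and all large $L$.*

*(a) In the corridor, if $\varepsilon\le c_1mL^{-3/2}$ and $\gamma=1-1/L$, then $\limsup_kp_k\le\delta$. If $\varepsilon\ge c_2mL^{-3/2}$, then $p_k\ge1-\delta$ for every $\gamma$ and every $k\ge2$.*

*(b) In the grid, the same statements hold with the bounds $c_1L^{-3/2}(\log L)^{-1/2}$ and $c_2L^{-3/2}$.*

Even these simple domains fail far below the order $1/L$. Moreover, adding equally good actions to the corridor increases the overestimation but *raises* the threshold. The overestimation is shared by the competing actions, while the maximum of more errors has less variance.

## 5 Discussion

We have determined the worst-case accuracy that Q-Learning requires under random approximation errors, and shown how the requirement varies with the domain. The results bear on several suggestions made in [18].

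- *Additive costs do not change the order of the threshold.* Take $\gamma=1$ and charge $1/L$ per action, so that values still have a range of about one. The two routes of a fork then differ by $1/L$. The error estimate in the proof of Theorem 1 is valid at $\gamma=1$, and gives failure for large $L$ once $\varepsilon\ge(1+\eta)/(bL^2)$. For subexponential domains, the gain over discounting is at most a factor $1.55$.

- *A constant pseudo-cost does not prevent the failure.* Charging a fixed amount of at most $\varepsilon$ for every action increases the difference between the two routes by at most $\varepsilon$. The error that separates them has order $\varepsilon H$.

- *Dependence between simultaneous errors does not worsen the threshold of subexponential domains.* By Theorem 2(b), it costs at most as much as squaring $N/\delta$.

The analysis has limits. It assumes deterministic transitions, full updates and a new error at each update. It does not cover schedules that react to the learned values, and it concerns exactly optimal policies. Section 4 is restricted to backward sweeps, and a factor $\sqrt{\log L}$ remains open for the grid.

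## Appendix: Proofs

We use four standard inequalities. The first three are in [4] and the last is in [8].

- *Harris.* A nondecreasing function and a nonincreasing function of independent real variables have covariance at most $0$.
- *Bounded differences.* If $f$ is a function of $l$ independent blocks of variables, and altering one block changes $f$ by at most $2$, then $Ee^{\lambda(f-Ef)}\le e^{\lambda^2l/2}$ for all real $\lambda$. We say that $f$ has *variance proxy* $l$. The maximum of $M$ centered variables with proxy $l$ has mean at most $\sqrt{2l\log M}$.
- *Slepian.* For a centered Gaussian vector with unit variances, increasing the correlations cannot decrease $P(\max_jZ_j\le x)$.
- *Maximal ergodic inequality.* For a stationary nonnegative sequence and $\alpha>0$, $P(\sup_r\frac1r\sum_{i<r}\xi_i>\alpha)\le E\xi_0/\alpha$.

We also need a fact about schedules. If $k\ge1$ rounds are complete at time $t$, each pair was last updated at some time $u\le t$, and $k-1$ rounds were complete at time $u-1$. Unrolling (2) along any path of $l\le k$ actions that starts with $(s,a)$ and ends at the goal therefore gives

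$$Q_t(s,a)\ge\gamma^{l-1}+\varepsilon\sum_{i<l}\gamma^iY_i .\tag{6}$$

Here $Y_0,Y_1,\dots$ are errors of the successive pairs on the path, taken at strictly decreasing times. The time of $Y_i$ is determined by $t$, the schedule and the path up to that pair. Equality holds if all non-goal states after $s$ on the path have only one action.

**Inequalities (3).** $F$ is convex with $F(0)=0$, $F'(0)=bH$ and $F(\lambda)\le2\lambda H$. This gives the first chain. As an infimum of increasing affine functions, $G$ is nondecreasing and concave, so $G(z+w)-G(z)\le G(w)-G(0)$. Since $\Lambda(\theta)\le\theta^2/6$, we have $G(w)\le w/\lambda+bH+\lambda H/6$ for $\lambda\le\theta_*$. For $w>0$, take $\lambda=\min(\theta_*,\sqrt{6w/H})$. □

**Lemma 1.** Put $\varphi_l(\lambda)=\lambda\gamma^{l-1}/\varepsilon+\sum_{i<l}\Psi(\lambda\gamma^i)$. We must show that

$$\log Ee^{\lambda Q_t(s,a)/\varepsilon}\le\varphi_l(\lambda)+\lambda\gamma^k/\varepsilon .\tag{7}$$

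Since $\Psi(\theta)\le\theta$,

$$\varphi_{l+1}(\lambda)-\varphi_l(\lambda)\le\lambda\gamma^{l-1}\big(\gamma-(1-\gamma)/\varepsilon\big)\le0 .$$

So it suffices to treat $l=d(s')+1$. The right side of (7) is proportional to $\lambda$ on $[0,\theta_*]$. By Jensen's inequality, it therefore suffices to treat $\lambda\ge\theta_*$.

We use induction on $t$. If the pair has never been updated, then $k=0$, and (7) follows from $Q_0\le1$. Otherwise let $u$ be the time of its last update. If $s'$ is the goal, the left side of (7) is $\lambda/\varepsilon+\Lambda(\lambda)\le\varphi_1(\lambda)$. If not, conditioning on the past and bounding the maximum by a sum gives

$$Ee^{\lambda Q_t(s,a)/\varepsilon}\le e^{\Lambda(\lambda)}\sum_{a'}Ee^{\lambda\gamma Q_{u-1}(s',a')/\varepsilon}.$$

Every successor of $s'$ has distance at least $d(s')-1$. The induction hypothesis thus applies to each term, with $l-1$, $\lambda\gamma$ and $(k-1)^+$ in place of $l$, $\lambda$ and $k$. The logarithm of the right side is at most

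$$\Lambda(\lambda)+\log n+\varphi_{l-1}(\lambda\gamma)+\lambda\gamma^k/\varepsilon=\varphi_l(\lambda)+\lambda\gamma^k/\varepsilon .$$

This proof uses only the assumption on the errors made in Theorem 2(b). □

**Lemma 2.** Bounded convergence gives $EM_h/h\to b$. Since $\log Ee^{\theta M_h}\ge\theta EM_h$, this settles $\theta\le\theta_*$ for all large $h$.

For $\theta\ge\theta_*$ we change the measure along one path, as in [14]. Let $S_v$ be the sum along the path to the leaf $v$, and fix a leaf $o$. Let $\tilde E$ denote expectation when the errors on the path to $o$ are reweighted by $e^{\theta y-\Lambda(\theta)}$ each. Put $T=\sum_ve^{\theta_*(S_v-S_o)}$. From $e^{\theta M_h}\ge\sum_ve^{2\theta S_v}/\sum_ve^{\theta S_v}$ and the symmetry of the leaves,

$$Ee^{\theta M_h}\ge e^{h\Psi(\theta)}\,\tilde E\Big[\Big(\sum_ve^{\theta(S_v-S_o)}\Big)^{-1}\Big]\ge e^{h\Psi(\theta)}\,\tilde E\,T^{-\theta/\theta_*}\ge\exp\Big(h\Psi(\theta)-\frac{\theta}{\theta_*}\tilde E\log T\Big).$$

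Let $\sigma_i$ be the sum of the last $i$ errors on the path to $o$. At most $n^i$ leaves branch off this path $i$ levels above $o$, and $ne^{\Lambda(\theta_*)}=e^{b\theta_*}$. Given the errors on the path, the mean of $T$ is therefore at most $\sum_{i=0}^he^{\theta_*(bi-\sigma_i)}$. The reweighted errors have mean $\Lambda'(\theta)\ge b$ and variance at most $1$. By Jensen's inequality and Doob's $L^2$ inequality,

$$\tilde E\log T\le\log(h+1)+\theta_*\tilde E\max_i(bi-\sigma_i)\le\log(h+1)+2\theta_*\sqrt h .$$

For large $h$ this is at most $\eta\theta_*h$, uniformly in $\theta$. □

**Theorem 1.** Take $h$ from Lemma 2 with $\eta'=\eta/8$, and let $q=\lfloor L/h\rfloor$.

*The domain.* A block is an $n$-ary tree of depth $h$ whose leaves are merged into one state. The long route of the fork consists of one action from the start state, then $q$ blocks in series, then $L-qh$ single actions. The short route is a chain of $L$ actions. The fork has depth $L$ and size at most $3n^hL$.

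The domain consists of $\lceil3e^z\log(1/\delta)\rceil$ forks that share only the goal. They evolve independently, so it suffices to show that each fails with probability at least $e^{-z}/3$.

By (6), the short route has value $\gamma^{L-1}+\varepsilon S$ with $S=\sum_{i<L}\gamma^iY_i$. Write the value of the long route as $\gamma^L+\varepsilon X$. The fork fails if $X-S\ge\Delta/\varepsilon$.

*Case (ii).* Apply (6) to one fixed path of the long route. This bounds $X-S$ below by a symmetric variable with density at most $1/2$. Hence $P(X-S\ge1/3)\ge1/3$.

*Case (i).* Apply (6) to the path that maximizes, in each block in turn, the undiscounted sum of errors. The times at which the errors of a block are taken depend only on the choices in earlier blocks. So the maxima $M^{(0)},\dots,M^{(q-1)}$ are independent copies of $M_h$, and are independent of $S$.

Replacing all weights in block $j$ by $\gamma^{1+jh}$ changes the sum by at most $\gamma^{jh}h(1-\gamma^h)$. These changes total at most $h$. At most $h$ steps lie outside the blocks. Thus

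$$X-S\ge D-2h,\qquad D=\sum_{j<q}\gamma^{1+jh}M^{(j)}-S .$$

Let $K(\lambda)=\log Ee^{\lambda D}$. The function $\Psi(\theta)-\eta'\theta$ is increasing, so Lemma 2 gives

$$K(\lambda)\ge\sum_{i=1}^{qh}\big(\Psi(\lambda\gamma^i)-\eta'\lambda\gamma^i\big)+\sum_{i<L}\Lambda(\lambda\gamma^i)\ge F(\lambda)-\lambda(\eta'H+h+1).\tag{8}$$

The last step holds because at most $h+1$ of the $\Psi$- and $\Lambda$-terms of $F$ are missing, and each is at most $\lambda$.

Under the measure with density $e^{\lambda D-K(\lambda)}$ the summands of $D$ remain independent. Hence $D$ has mean $K'(\lambda)$ and variance at most $2h^2H$ under this measure. With $w=2h\sqrt H$, Chebyshev's inequality gives the event $|D-K'(\lambda)|\le w$ probability at least $1/2$. Returning to the original measure,

$$P\big(D\ge K'(\lambda)-w\big)\ge\tfrac12e^{-I(\lambda)},\qquad I(\lambda)=\lambda\big(K'(\lambda)+w\big)-K(\lambda).$$

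The function $I$ is continuous, $I(0)=0$, and $I(\lambda)\ge\lambda w$ by convexity. Choose $\lambda>0$ with $I(\lambda)=z$. Then $K'(\lambda)-w=(z+K(\lambda))/\lambda-2w$. By (8), with probability at least $e^{-z}/2$,

$$X-S\ge G(z)-\eta H/8-3h-1-4h\sqrt H .$$

For $H\ge C$ the right side is at least $G(z)-\eta H/4$. Since $G(z)\ge H/2$, this is at least $G(z)/(1+\eta)\ge\Delta/\varepsilon$. □

**Theorem 2.** The hypothesis forces $\gamma^k<\Delta$, so $k\ge L$. Since $G(z)\ge H/2\ge\gamma$, it also gives $\varepsilon\gamma\le1-\gamma$. Put $y=(\Delta-\gamma^k)/\varepsilon$. As $y>G(z)$, there is a $\lambda>0$ with $F(\lambda)-\lambda y\le-z$.

(a) Fix a suboptimal pair $(s,a)$, and let $d=d(s)$ and $X=(Q_t(s,a)-\gamma^d-\gamma^k)/\varepsilon$. Lemma 1 with $l=d+1$ gives $\log Ee^{\lambda X}\le\sum_{i\le L}\Psi(\lambda\gamma^i)$. Applying (6) to a fixed shortest path gives $V_t(s)\ge\gamma^{d-1}+\varepsilon S$, where $\log Ee^{-\lambda S}\le\sum_{i\le L}\Lambda(\lambda\gamma^i)$.

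If $a$ maximizes $Q_t(s,\cdot)$, then $X-S\ge y$. Both $X$ and $S$ are nondecreasing functions of the errors. By Harris's inequality $Ee^{\lambda(X-S)}\le e^{F(\lambda)}$, so $P(X-S\ge y)\le e^{-z}$. Sum over the pairs.

(b) The two moment bounds still hold, the second by successive conditioning. The Cauchy–Schwarz inequality gives $Ee^{\lambda(X-S)/2}\le e^{F(\lambda)/2}$, so $P(X-S\ge y)\le e^{-z/2}$.

(c) Let $Q$ be the values after sweep $k$, and $Y$ the errors of that sweep. Set $\tilde Q=Q$ on suboptimal pairs and $\tilde Q=-\infty$ on pairs that enter the goal. On the remaining pairs set

$$\tilde Q(s,a)=\gamma\max_{a'}\tilde Q(s',a')+\varepsilon Y(s,a).$$

Then $\tilde Q(s,a)$ satisfies (7) with $l=d(s)+1$. For suboptimal pairs this is Lemma 1. For the others it follows by induction on $d(s)$, using the induction step of that lemma.

Suppose a greedy path from $s$ starts with $a$ and contains a suboptimal action. Working back from the first such action gives $\tilde Q(s,a)\ge Q(s,a)=V(s)$. Now repeat (a) with $\tilde Q$ in place of $Q_t$ in the definition of $X$, and sum over the at most $n$ actions at $s$. □

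**Theorem 3.** Write $\gamma=e^{-x/L}$. Comparing the monotone sum $F$ with its integral gives

$$|G(z)-L\,g_{z/L}(x)|\le2 .$$

As a function of $\kappa$, $g_\kappa(x)$ is nondecreasing, concave and upper semicontinuous, hence continuous on $[0,\infty)$. It tends to $g_\infty(x)$ as $\kappa\to\infty$, because the integral in its definition, divided by $\lambda$, increases to $g_\infty(x)$ as $\lambda\to\infty$. As a function of $x$, it is $2$-Lipschitz and at least $(1-e^{-x})/(2x)$.

It follows that, whenever $z_L\ge0$ and $z_L/L\to\kappa$,

$$\frac{L^2\Delta}{G(z_L)}\to\frac{xe^{-x}}{g_\kappa(x)}$$

uniformly for bounded $x$. By (3), the left side is at most $2x^2e^{-x/2}/(1-e^{-x})$ for all $x>0$ and $L\ge2$. Hence its supremum over $\gamma$ tends to $A_n(\kappa)$.

Fix $\delta$. For (a), apply Theorem 2(a) with $z_L=\log(N_L/\delta)$, noting that $\gamma^{L^2}=e^{-xL}=o(\Delta)$.

For (b), apply Theorem 1 with $\eta/2$ and $z_L=\log(N_L/CL)$. For large $L$, condition (i) holds for every $\gamma$ with $H\ge C$. If $H<C$ and $L$ is large, then $\gamma\le\gamma_0$ for some $\gamma_0<1$ depending only on $C$. Then $\Delta\le\gamma_0^{L-1}$, and condition (ii) holds. Since $\delta$ was arbitrary, both claims follow. □

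**Theorem 4.** Index values and errors by sweeps. In sweep $k$, optimal actions use $V_k(s')$ and suboptimal actions use $V_{k-1}(s')$. Build $W_k$ from the errors $Y_k$, and define $R_k$ by (5) with $(Y,W,W')=(Y_k,W_k,W_{k-1})$. Induction on $d(s)$ gives $V_k\ge V^*+\varepsilon W_k$.

If sweep $k\ge2$ does not fail, the same induction gives equality. Every suboptimal pair then satisfies

$$Q^*(s,a)+\varepsilon\big(Y_k(s,a)+\gamma W_{k-1}(s')\big)\le Q_k(s,a)<V^*(s)+\varepsilon W_k(s),$$

so $R_k<1/\varepsilon$. This proves the lower bound.

For the upper bound we must control the effect of earlier failures. Let

$$B_k=\max_{(s,a)\text{ suboptimal}}\frac{Q_k(s,a)-V^*(s)-\varepsilon W_k(s)}{V^*(s)} .$$

Failure after sweep $k$ implies $B_k\ge0$. Since $\gamma V^*(s')=V^*(s)$ for optimal actions, induction on $d(s)$ gives $V_k\le(1+B_k^+)V^*+\varepsilon W_k$.

A suboptimal pair with delay $j=d(s')-d(s)+1$ has $Q^*(s,a)=\gamma^jV^*(s)$. Its term in $B_k$ is therefore at most

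$$\gamma^jB_{k-1}^++(1-\gamma^j)(\varepsilon R_k-1).$$

Put $\alpha=1-\varepsilon\rho>0$ and $\xi_k=J\varepsilon(R_k-\rho)^+$. Since $1-\gamma\le1-\gamma^j\le J(1-\gamma)$,

$$B_k\le\gamma B_{k-1}^++(1-\gamma)(\xi_k-\alpha).$$

This is a discounted form of Lindley's queueing recursion [13]. Unrolling it gives

$$B_k\le\gamma^{k-1}B_1^++(1-\gamma)\max_{1\le r<k}\sum_{i<r}\gamma^i(\xi_{k-i}-\alpha).$$

Fix $0<\alpha'<\alpha$. The sequence $(\xi_k)$ is stationary. By the maximal ergodic inequality, outside an event of probability at most $E\xi_2/\alpha'$, all the sums $\sum_{i<r}(\xi_{k-i}-\alpha')$ are nonpositive. By summation by parts they remain so with the weights $\gamma^i$. Then

$$B_k\le\gamma^{k-1}B_1^+-(1-\gamma)(\alpha-\alpha').$$

As $B_1$ is bounded by a constant, this is negative for large $k$. Let $\alpha'\uparrow\alpha$. □

**Corollary.** Group the errors by distance from the goal. A shortest path uses at most one error from each group, so $W(s)$ has variance proxy $L$. Each numerator in (5) is a sum of three independent terms, and has proxy $3L$. Each denominator is at least $\Delta\ge1/(eL)$. Hence $E|R-\bar R|\le eL\sqrt{6L\log2N}$.

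The second claim follows from Theorem 4. Use $\rho=\bar R$ in the upper bound and Markov's inequality in the lower bound. □

**Theorem 5.** In the corridor,

$$U_d:=W'(d)-W(d)=\sum_{i=1}^d\gamma^{d-i}\zeta_i ,$$

where the $\zeta_i$ are independent, identically distributed, symmetric and bounded by $2$. Their variance is $2\sigma^2$, where

$$\sigma^2=\frac{4m}{(m+1)^2(m+2)}\in\Big[\frac1{3m^2},\frac4{m^2}\Big]$$

is the variance of the maximum of $m$ errors. The same representation holds along an axis of the grid, with $m=1$.

*Success in the corridor.* Since $(1-\gamma)|W'|\le1$, the numerator of (5) at state $d$ is at most $2+|U_d|$. The sequence $\gamma^{-d}U_d$ is a martingale and $\gamma^{-L}\le4$. Doob's inequality gives $E\max_d|U_d|\le8\sigma\sqrt{2L}$. Thus $ER^+\le70L^{3/2}/m$ for $L\ge m^2$. Apply Theorem 4 with $\rho=0$ and $J=1$.

*Success in the grid.* A suboptimal action leads from $s$ to some $s+e_i$. Let $\Pi(x,y)$ be the largest discounted sum of errors along a coordinatewise decreasing path from $x$ to $y$. Split a shortest path from $s+e_i$ at its first step in direction $-e_i$:

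$$W(s+e_i)=\max_{y\le s,\ y_i=s_i}\Big[\Pi(s+e_i,y+e_i)+\gamma^{\tau}Y(y+e_i,-e_i)+\gamma^{\tau+1}W(y)\Big],\qquad\tau=|s-y|_1 .$$

By translation invariance and $EW(y)\ge0$, each bracket has mean at most $E\Pi(s,y)+\gamma^\tau EW(y)\le EW(s)$. Each has variance proxy $L$, and there are at most $(\ell+1)^\nu$ of them. Therefore

$$\gamma EW(s+e_i)-EW(s)\le\sqrt{2L\nu\log(\ell+1)} .$$

With the Corollary, this gives $ER^+=O(L^{3/2}\sqrt{\log L})$. Apply Theorem 4 with $\rho=0$ and $J=2$.

*Failure in both domains.* Put $\ell=L$ in the corridor and $m=1$ in the grid. For $d<\ell$, consider the staying action at state $d$ of the corridor, or the outward action at distance $d$ on an axis of the grid. Its numerator in (5) is at least $U_d-4$, and its denominator is at most $2\gamma^{d-1}(1-\gamma)$.

Let $Z_0,Z_1,\dots$ be independent standard normal variables. Choose $r=r(\delta)$ so that

$$P\Big(Z_0+\max_{1\le j\le r}Z_j\le\sqrt2\Big)<\delta,$$

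and put $\varepsilon_0=14\cdot8^r\,m\,\ell^{-3/2}$. By Theorem 4, it suffices to show that $P(R\ge1/\varepsilon_0)\ge1-\delta$ for all $\gamma$ once $\ell$ is large. If this were false, there would be a sequence of counterexamples with $\ell\to\infty$ and either $\gamma\to1$ or $\gamma\le\gamma_0<1$.

Suppose $\gamma\to1$. Let $v_d=\operatorname{Var}U_d$, so that $v_d\ge\sigma^2\sum_{i<d}\gamma^i\ge\sigma^2d\gamma^{d-1}$. For $d\ge2$ we have $\gamma^{(d-1)/2}(1-\gamma)\le2/d$. The denominator at $d$ is therefore at most $7m\,d^{-3/2}\sqrt{v_d}$.

Take $d_j=4^j\lfloor(\ell-1)/4^r\rfloor$ for $j=1,\dots,r$. Then $v_{d_j}\to\infty$, and $d_j\ge\ell/4^r$ for large $\ell$. So the denominator at $d_j$ is at most $\varepsilon_0\sqrt{v_{d_j}}/2$. For large $\ell$, it follows that $R\ge1/\varepsilon_0$ whenever $U_{d_j}\ge\sqrt{v_{d_j}}$ for some $j$.

For $d<d'$, the squared correlation of $U_d$ and $U_{d'}$ is $\gamma^{2(d'-d)}v_d/v_{d'}$. This is at most $d/d'$, since the first $d$ summands of $U_{d'}$ have the smallest weights. By the Lindeberg central limit theorem, a subsequence of the vectors $(U_{d_j}/\sqrt{v_{d_j}})_j$ converges to a Gaussian vector with unit variances and correlations at most $1/2$. Compare it with $\big((Z_0+Z_j)/\sqrt2\big)_j$ by Slepian's inequality. Its maximum exceeds $1$ with probability greater than $1-\delta$, a contradiction.

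Suppose instead that $\gamma\le\gamma_0$. Choose $l$ with $2\gamma_0^l/(1-\gamma_0)\le1/4$. At distance $d$, consider the event that all errors in the first $l$ steps of $W(d)$ are at most $-1/2$, and all errors in the first $l$ steps of $Y+\gamma W'(s')$ are nonnegative. On this event the numerator is at least $1/4$. Its probability is a positive constant depending only on $m$ and $l$, and such events at distances more than $l+1$ apart are independent. With probability tending to $1$, one of them occurs for some $d\in[\ell/2,\ell)$. Then $R\ge\gamma_0^{1-\ell/2}/8>1/\varepsilon_0$ for large $\ell$, again a contradiction. □
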